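# Approximate Convex Optimization with Combinatorial Constraints: One Feasible Point in Place of 2n Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman's strongly polynomial algorithm minimizes a convex function to relative error $\nu$ over a nonempty polytope $\{x\in\mathbb R^n\mid Ax\le b\}$ with $m$ explicit constraints. It begins by solving $2n$ linear programs. We show that one feasible point can replace them. Given such a point and a bound $\kappa$ on the circuit imbalance of $A$ (for integer $A$, the largest subdeterminant will do), we use $O(n\log(m/\nu))$ subgradients and $O(mn^2(\log m\log(m\kappa)+\log(1/\nu)))$ operations. Without a feasible point, $O(m^2n\log(m\kappa/\nu))$ operations suffice. These bounds are independent of $b$ and hold in exact real arithmetic, with high probability. Deterministic versions are somewhat slower.

KEYWORDS: Strongly Polynomial Algorithms, Convex Programming, Circuit Imbalance, Cutting Plane Methods.

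## 1 Introduction

A cutting plane method minimizes a convex function quickly once the shape of the feasible region is roughly known. Finding that shape is the expensive part when the right-hand side is arbitrary, since a polytope may be thin on many unrelated scales. Friedman [5] found it by solving $2n$ linear programs. With Tardos' algorithm [13], this gave a strongly polynomial method for approximate convex programming with combinatorial constraints. Its running time is

$$O(nT_{LP}+n^3(n+m)\log(n/\nu)),$$

where $T_{LP}$ is the time for one linear program.

Both terms have since improved. The method of Jiang, Lee, Song and Wong [8] reduces the second to $O(mn^2\log(n/\nu))$. Linear programming in time depending only on the matrix was developed further in [17, 18, 2, 3]. For $m=O(n)$, Dadush, Natura and Végh [3] obtain $T_{LP}=O(n^{\omega+2}\log^2n\log(n\kappa))$, and a factor $n$ less for feasibility. Here $\omega$ is the exponent of matrix multiplication and $\kappa$ is defined in Section 4. The best combination we know for the convex problem therefore takes

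$$O(n^{\omega+3}\log^2 n\log(n\kappa)+n^3\log(n/\nu))$$

operations. For $m=O(n)$ and a known bound $\kappa$, we give a randomized algorithm that takes

$$O(n^3\log(n\kappa/\nu)).$$

Its exponent is below that of [3] even for feasibility. For arbitrary $m$, we show that the problem costs one feasible point and $O(mn^2(\log m\log(m\kappa)+\log(1/\nu)))$ further operations.

General linear programming was shown to be strongly polynomial by OpenAI in 2026. Li, Tang and Fang [11] describe that result and improve it to $O(nm^2+m^{50})$ operations. Friedman's reduction thus now applies to every matrix, although this beats our bounds only for enormous $\log\kappa$. For that case we reduce the number of linear programs from $2n$ to $O(\log(m+\log\kappa))$, each with $O(m)$ variables and constraints.

All our results use the explicit inequalities. For sets known only through linear optimization, see Halbey, Welzel and Pokutta [7].

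## 2 Oracles

Throughout, $G=\{x\in\mathbb R^n\mid Ax\le b\}$ is nonempty and bounded, so $A$ has rank $n$ and $m>n$. It need not have full dimension. The objective $f$ is convex and continuous on $G$. An oracle returns its value and a subgradient at any point of the relative interior of $G$. Oracle calls are counted separately from operations. We fix an exponent $2<\omega\le 2.4$ for matrix multiplication.

We use two published cutting plane methods. Suppose a convex set $K\subseteq[-R,R]^k$ has a separation oracle and contains a ball of radius $\epsilon$, and put $L=\log(2kR/\epsilon)$. Both methods query a point of $K$ within $O(kL)$ queries. Vaidya's [16] is deterministic and takes $O(k^{\omega+1}L)$ operations. That of [8, Theorem 1.1] takes $O(k^3L)$ operations and succeeds with high probability in $k$. Define

$$M=mn^2\quad\text{(randomized version)},\qquad M=mn^2+n^{\omega+1}\quad\text{(deterministic version)}.$$

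The randomized version uses [8] only when $k^\omega>mn$, and uses [16] otherwise. In either version a run in dimension $k\le n$ costs $O((k/n)ML)$.

The inequality $k^\omega>mn$ forces $k>n^{5/6}$ and $m<n^2$. Our algorithm makes $O(n\log m)$ runs, so all of them succeed with high probability in $n$. It uses no other randomness.

## 3 $\nu$-Accuracy

As in [12, 5], for $0<\nu\le1/2$ a point $x\in G$ is *$\nu$-accurate* if

$$f(x)-f_{min}\le\nu(f_{max}-f_{min}),$$

where the extrema are taken over $G$. On a well shaped polytope such a point is found by a standard argument, which we record in the form needed later. A *box* is a product of closed, possibly unbounded, intervals.

**Lemma 1** *Let $V$ be an affine subspace of dimension $1\le k\le n$ in a space with at most $m$ coordinates, given by a point and a basis. Let $P$ be its intersection with a given box. Suppose that $\|z\|_\infty\le R$ on $P$, and that $P$ contains all points of $V$ within sup-distance $1$ of some, possibly unknown, $z^1\in V$. Let $\varphi$ be convex on $P$, finite on its relative interior, and minimized at $z^*$. For $0<\epsilon\le1/2$ we can find $z\in P$ with*

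$$\varphi(z)\le\beta:=\sup_{z'\in P}\varphi((1-\epsilon)z^*+\epsilon z')$$

*using $O(k\log(mR/\epsilon))$ subgradients and comparisons of values, and $O((k/n)M\log(mR/\epsilon))$ operations.*

Proof: Write $z=z^0+Uy$, where $z^0$ is the point of least norm in $V$ and the columns of $U$ are orthogonal with sup-norm $1$. This takes $O(mk^2)$ operations. Let $K$ consist of the points of $V$ within sup-distance $\epsilon/2$ of $(1-\epsilon)z^*+\epsilon z^1$. Then $K$ lies in the relative interior of $P$, and $\varphi\le\beta$ on $K$. In the $y$ coordinates, $K$ contains a ball of radius $\epsilon/(2\sqrt m)$ and lies within $\sqrt mR$ of the origin.

Run the cutting plane method. At a query outside the relative interior of $P$, return a violated or tight box inequality that is not constant on $V$. At any other query return a subgradient, stopping if it is zero. Each answer separates the query from $K$ unless the query is a relative interior point with $\varphi\le\beta$. Such a point must therefore be queried within the stated bound. Output the best point evaluated. □

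For bounded $\varphi$, convexity gives $\beta\le\varphi_{min}+\epsilon(\varphi_{max}-\varphi_{min})$.

## 4 Strong Polynomiality and Proximity

Our running times count exact arithmetic operations and comparisons, with the two cutting plane methods used as published. The sizes of the numbers are discussed in Section 5.5.

Let $W$ be the column space of $A$. A nonzero vector of $W$ is *elementary* if its support is minimal. The *circuit imbalance* [2, 3] is the largest ratio $|g_i/g_j|$ of nonzero entries of an elementary vector. We are given an integer upper bound $\kappa$ for it, and we put

$$h=3m\kappa.$$

For integer $A$, Cramer's rule shows that any bound on the absolute subdeterminants can serve as $\kappa$. Thus $\log\kappa$ is polynomial in the dimensions for the combinatorial matrices of [5, 13].

The slack vectors $s(x)=b-Ax$, $x\in G$, form the set $(b+W)\cap\mathbb R^m_+$. We describe its shape by the maximum slacks

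$$w_i=\max_{x\in G}s_i(x),$$

which are also used in [1] to describe the central path. Averaging $m$ maximizers gives a slack vector $s^*\ge w/m$. For $N\subseteq[m]=\{1,\dots,m\}$ define

$$Z(N)=\{i\in N\mid e_i=0\text{ for every }e\in W\text{ with }e_N\ge0\}.$$

Since $G$ is bounded, $Z([m])=[m]$.

The next lemma is a known proximity bound of Hoffman type (see [3, Section 3]).

**Lemma 2** *Suppose a box $X$ meets $W$, and let $\delta_i$ be the distance from $0$ to its $i$th interval. Then some $g\in X\cap W$ has $\|g\|_\infty\le\kappa\sum_i\delta_i$.*

Proof: Write a point of $X\cap W$ as a sum of elementary vectors $g^k$ whose nonzero entries agree with it in sign [3, Lemma 2.1]. For $0\le\lambda_k\le1$, the vector $g=\sum_k\lambda_kg^k$ lies in $X$ exactly when $\sum_k\lambda_k|g_i^k|\ge\delta_i$ for all $i$. Choose such a $\lambda$ with least sum. Every $g^k$ with $\lambda_k>0$ then has a nonzero entry $g_i^k$ at an index where equality holds, and $\|g^k\|_\infty\le\kappa|g_i^k|$. Multiply by $\lambda_k$ and sum. □

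**Lemma 3** *Let $i\in N\subseteq[m]$.*

*(i) Suppose $i\in Z(N)$. If $g\in W$, $\rho\ge0$ and $g_N\ge-\rho\mathbf 1$, then $g_i\le m\kappa\rho$. Also $w_i\le h\|r_N\|_\infty$ for every $r\in b+W$.*

*(ii) Suppose $t\ge0$ and $w_j\ge m\kappa t$ for all $j\notin N$. If some $v\in b+W$ has $v_N\ge0$ and $v_i\ge t$, then $w_i\ge t$. Such a $v$ exists whenever $i\notin Z(N)$.*

Proof: (i) Lemma 2 gives $g'\in W$ with $g'_N\le g_N$ and $\|g'\|_\infty\le m\kappa\rho$. Since $(g-g')_N\ge0$, we have $g_i=g_i'$. For the second claim take $g=s(x)-r$ with $x\in G$, and $\rho=\|r_N\|_\infty$.

(ii) The box $\{g\mid g_N\ge-s_N^*,\ g_i\ge t-s_i^*\}$ contains $v-s^*\in W$. By Lemma 2 it contains some $g\in W$ with $\|g\|_\infty\le\kappa t$. As $s_j^*\ge\kappa t$ outside $N$, the vector $s^*+g$ is nonnegative, and its $i$th entry is at least $t$. If $i\notin Z(N)$, obtain $v$ by adding to $s^*$ a large multiple of an $e\in W$ with $e_N\ge0$ and $e_i>0$. □

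## 5 The Algorithm

Call $\tau\in\mathbb R_+^m$ an *$R$-estimate* if $\tau\le w\le R\tau$. Its zeros determine the affine hull of $G$, and its other entries give the scale of each slack. The algorithm has the following outline.

I. Find the shape of $G$.

&emsp;A) Compute an $h^5$-estimate.

&emsp;B) Improve it to an $8m$-estimate, which gives a bounding ellipsoid.

II. Run the cutting plane method in the coordinates given by this estimate.

We give three ways to carry out step IA. They lead to the three parts of our main result.

**Theorem 1** *Let $G$, $f$, $\kappa$ and $M$ be as above. A $\nu$-accurate point can be found with $O(n\log(m/\nu))$ oracle calls and any one of the following numbers of operations:*

*(a) $O(M(\log m\log(m\kappa)+\log(1/\nu)))$, if some point of $G$ is given;*

*(b) $O(m^2n\log(m\kappa)+M\log(m\kappa/\nu))$;*

*(c) $O((T+mn)\log(m+\log\kappa)+M\log(m/\nu))$, where $T$ is the time to solve a linear program with at most $m+n$ variables and $3m$ constraints.*

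*With $M=mn^2$ the algorithm succeeds with high probability. With $M=mn^2+n^{\omega+1}$ it is deterministic.*

### 5.1 Estimates from One Feasible Point

Let $s^0$ be the slack vector of the given point, and number the constraints so that $s_1^0\ge\dots\ge s_m^0$. For $0\le k\le m$ put

$$C_k=\{g\in W\mid g_j\ge0\text{ for all }j>k\},\qquad Z_k=Z(\{k+1,\dots,m\}).$$

The cones $C_k$ increase, so $[m]=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_m=\emptyset$. Let $k(i)$ be the first $k$ with $i\notin Z_k$.

**Lemma 4** *For every $i$, we have $s^0_{k(i)}/h\le w_i\le h\,s^0_{k(i)}$.*

Proof: Let $k=k(i)$. Since $i\in Z_{k-1}$, we have $i\ge k$, and Lemma 3(i) with $r=s^0$ gives the upper bound. The lower bound is clear if $i=k$. If $i>k$, it follows from Lemma 3(ii) with $N=\{k+1,\dots,m\}$, because $w_j\ge s_k^0$ for $j\le k$. □

We find all the $k(i)$ by bisection, arranged so that the subproblems share the $n$ dimensions between them. Tarjan [14] used such a recursion for the strong components of a weighted digraph. A subproblem consists of indices $a<a'$, the set $I=Z_a\setminus Z_{a'}$, and a basis of

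$$W^I=\{g_I\mid g\in W,\ g_j=0\text{ for all }j\in Z_{a'}\}.$$

We start with $a=0$, $a'=m$ and $W^I=W$.

**Step IA, first version:**

1. If $a'=a+1$, set $\tau_i=s^0_{a'}/h$ for all $i\in I$ and return.
2. Let $k=\lfloor(a+a')/2\rfloor$ and $I'=\{i\in I\mid i>k\}$.
3. Find $z$ that maximizes $\psi(z)=\sum_{i\in I'}\min\{z_i,h^2\}$, to additive error $1$, over
$$P=\{z\in W^I\mid z_{I'}\ge-\mathbf 1,\ \|z\|_\infty\le h^3\}.$$
4. Put $I_2=\{i\in I'\mid z_i\le m\kappa\}$ and $I_1=I\setminus I_2$.
5. Recurse on $(a,k)$ with the set $I_1$ and the space $\{v_{I_1}\mid v\in W^I,\ v_{I_2}=0\}$. Recurse on $(k,a')$ with the set $I_2$ and the space $\{v_{I_2}\mid v\in W^I\}$.

**Theorem 2** *This version computes an $h^2$-estimate in $O(M\log m\log h)$ operations.*

Proof: We show that $I_2=I'\cap Z_k$. This set equals $Z_k\setminus Z_{a'}$, so both new subproblems then have the required form, and Lemma 4 gives the estimate.

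First let $i\in I'\cap Z_k$. Extend $z$ to a vector $g\in W$ that vanishes on $Z_{a'}$. Some $e\in C_a$ is positive at every $j>a$ outside $Z_a$: add one such vector for each $j$. This $e$ vanishes on $Z_a$. For large $\lambda$, the vector $g+\lambda e$ is therefore at least $-1$ at every $j>k$, and it agrees with $z$ on $I$. Lemma 3(i) gives $z_i\le m\kappa$.

Now let $S=I'\setminus Z_k$. Some vector of $C_k$ is at least $h^2$ throughout $S$, and by Lemma 2 it can be chosen with sup-norm at most $m\kappa h^2\le h^3$. It vanishes on $Z_k\supseteq Z_{a'}$, so its restriction to $I$ lies in $P$. Hence $\psi(z)\ge|S|h^2-1$. The terms outside $S$ total at most $m^2\kappa$, so every $i\in S$ has

$$z_i\ge h^2-1-m^2\kappa>m\kappa.$$

This proves the claim.

Let $n_I=\dim W^I$. If $n_I=0$ then $z=0$. Otherwise $P$ contains the unit sup-ball of $W^I$, and $\psi$ varies by at most $h^3$ on $P$. Lemma 1 with $\epsilon=h^{-3}$ performs step 3 in $O((n_I/n)M\log h)$ operations. The new bases take $O(mn_I^2)$ operations by Gaussian elimination.

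The two new spaces are the kernel and the image of a projection of $W^I$, so their dimensions add up to $n_I$. Each level of the recursion therefore costs $O(M\log h)$, and there are $O(\log m)$ levels. □

### 5.2 Estimates without Linear Programming

When no feasible point is known, we discover the scales from the largest to the smallest. As in [13, 3], proximity lets us set aside a constraint once its slack is known to be large. We share the work between scales by charging all of it to one logarithmic barrier.

Products, quotients and logarithms of vectors are taken entrywise. Put

$$F(y)=\sum_i\ln y_i,\qquad Q(c)=(c+W)\cap\mathbb R_+^m,\qquad\Phi(c)=\max_{y\in Q(c)}F(y).$$

We use these only when $Q(c)$, which is compact, contains a positive vector. The function $\Phi$ is nondecreasing and is unchanged by adding a vector of $W$. It satisfies $\Phi(\alpha c)=\Phi(c)+m\ln\alpha$ for $\alpha>0$.

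Our subroutine is a damped Newton method, analyzed through a constant gain per step in the manner of [9]. Let $\eta=1/(50\lceil\sqrt m\rceil)$. At a point $y>0$ it may use any vectors $p,q$ with

$$1\le p_iy_i\le1+\eta,\qquad 1/2\le q_iy_i\le2.\tag{1}$$

For a subspace $V$, define $g\in V$ by $\sum_iq_i^2g_iv_i=p^Tv$ for all $v\in V$, and let $\mu=p^Tg=\|qg\|_2^2$. If $\mu\ge1/25$, a *step in $V$* replaces $y$ by $y+g/(200\mu)$.

**Center$(y^0,d)$:**

1. Set $y=y^0$.
2. If $d\notin W$, take steps in $W+\mathbb Rd$, keeping track of the $\lambda$ with $y\in y^0+\lambda d+W$. Stop when $\lambda$ reaches $1$, shortening the last step if necessary.
3. Take steps in $W$ until $\mu<1/25$. Return $y$.

**Lemma 5** *Suppose $y^0>0$ and $d+W$ contains a vector $d^+\ge0$. Then Center takes at most $1+700(\Phi(y^0+d)-F(y^0))$ steps, each changing $\ln y$ by at most $0.06$ in Euclidean norm. Its output $y$ is a positive vector of $Q(y^0+d)$, and*

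$$F(y)\ge\Phi(y^0+d)-1,\qquad y'\le3m\,y\ \text{ for all }y'\in Q(y^0+d).\tag{2}$$

Proof: The relative change $\xi=g/(200\mu y)$ in a step has $\|\xi\|_2\le2/(200\sqrt\mu)\le1/20$. This gives positivity and the bound on $\ln y$. We have $\|py-\mathbf 1\|_2\le1/50$, and $\ln(1+\alpha)\ge\alpha-\alpha^2$ for $|\alpha|\le1/2$. So a full step raises $F$ by at least

$$\frac1{200}-\frac1{50}\cdot\frac1{20}-\frac1{400}>\frac1{700}.$$

By concavity, a shortened step does not lower $F$.

In part 2 the vector $d^+$ is nonzero and lies in $W+\mathbb Rd$. Hence

$$\|d^+/y\|_2\le p^Td^+\le\sqrt\mu\,\|qd^+\|_2\le2\sqrt\mu\,\|d^+/y\|_2.$$

Thus $\mu\ge1/4$ and a step is always available. While $\lambda\le1$ we have $y+(1-\lambda)d^+\in Q(y^0+d)$. So $F(y)\le\Phi(y^0+d)$ throughout the call, which bounds the number of steps.

At the end, $u=p-q^2g$ is orthogonal to $W$ and $\|uy-\mathbf 1\|_2\le1/50+2/5<1/2$. For $y'\in Q(y^0+d)$ we get $u_iy_i'\le u^Ty'=u^Ty\le3m/2$, and so $y_i'\le3my_i$. Also

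$$F(y')-F(y)\le\sum_i(u_iy_i'-1-\ln u_iy_i)=\sum_i(u_iy_i-1-\ln u_iy_i)\le\|uy-\mathbf 1\|_2^2\le1.\quad\square$$

The algorithm keeps a set $N$ of constraints still to be estimated, and its complement $B$. It also keeps a set $J$ of $n$ independent rows of $A$ such that the rows in $J\cap N$ span the rows in $N$. Put

$$H=AA_J^{-1},\qquad r=b-Hb_J,\qquad\rho=\|r_N\|_\infty.$$

Indices leave $N$ one at a time. When $j\in J$ leaves, we exchange it for a remaining $i\in N$ with $H_{ij}\ne0$, if there is one. This preserves the spanning property and costs $O(mn)$ operations per index.

Each column of $H$ is elementary and has an entry $1$, so $|H_{ij}|\le\kappa$. Moreover $s(x)=r+Hs_J(x)$, and $H_{ij}=0$ for $i\in N$, $j\in J\setminus N$. For $x\in G$, the vector $g^x=\sum_{j\in J\cap N}s_j(x)H_{\cdot j}\in W$ therefore satisfies

$$s_N(x)=r_N+g_N^x,\qquad\|g^x\|_\infty\le n\kappa\max_{i\in N}w_i.\tag{3}$$

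In particular $\rho\le h\max_{i\in N}w_i$.

**Step IA, second version:**

1. Set $N=[m]$, $\tau=0$, $t=\rho/h^4$ and $y=\mathrm{Center}(\mathbf 1,0)$.
2. While $N\ne\emptyset$ and $t>0$, perform the following *phase*.

   (a) Let $d_N=r_N/t$ and $d_B=h^6\mathbf 1$. Compute $\sigma=\mathrm{Center}(y,d)$, leaving $y$ unchanged.

   (b) Let $D=\{i\in N\mid\sigma_i\ge h\}$, and set $\tau_i=t$ for $i\in D$.

   (c) If $D\ne\emptyset$, move $D$ from $N$ to $B$. Replace $y$ by $\mathrm{Center}(y,h^7\mathbf 1_D)$ and $t$ by $t/h^3$.

   (d) If $D=\emptyset$, replace $t$ by $\min\{t/h^3,\rho/h^4\}$.

Here $\mathbf 1_D$ is the indicator vector of $D$. Between phases, $y$ is an output of Center in $Q(c)$, where $c=\mathbf 1+h^7\mathbf 1_B$.

**Theorem 3** *This version computes an $h^5$-estimate in at most $2m$ phases.*

Proof: We show that between phases

$$w_i\le h^5t\ \ (i\in N),\qquad w_j\ge h^3t\ \ (j\in B).\tag{4}$$

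At the start this follows from Lemma 3(i). Assume (4) before a phase. For $x\in G$ let $d^x=d+g^x/t\in d+W$. By (3),

$$d_N^x=s_N(x)/t,\qquad0\le d_B^x\le2h^6\mathbf 1.\tag{5}$$

So Lemma 5 applies in (a). Since $c+d^x\in Q(c+d)$, (2) gives $w_i/t\le3m\sigma_i$ for $i\in N$. Hence

$$w_i<h^2t\quad\text{for }i\in N\setminus D.\tag{6}$$

Now let $i\in D$. The vector $v=r+t(\sigma-c-d)$ lies in $b+W$, and $v_N=t(\sigma_N-\mathbf 1)\ge-t\mathbf 1$. Because $G$ is nonempty, Lemma 2 gives $g\in W$ with $(v+g)_N\ge0$ and $\|g\|_\infty\le m\kappa t$. Then $(v+g)_i\ge(h-1-m\kappa)t\ge t$, and Lemma 3(ii) gives $w_i\ge t$. Thus $\tau_i\le w_i\le h^5\tau_i$. Together with (6), this also shows that (c) preserves (4).

Suppose instead that $D=\emptyset$. By Lemma 3(ii) and (4), any $i\in N\setminus Z(N)$ would have $w_i\ge h^2t$, contrary to (6). So $Z(N)=N$, and Lemma 3(i) gives $w_i\le h\rho$ on $N$. Together with (6), this shows that (d) preserves (4).

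If a phase begins with $t\le\rho/h^4$, then $\max_{i\in N}w_i\ge\rho/h\ge h^3t$, so $D\ne\emptyset$ by (6). This applies to the first phase and to every phase that follows (d). There are therefore at most $2m$ phases. At the end either $N$ is empty, or $t=0$ and $w_N=0=\tau_N$ by (4). □

A single phase may be expensive. However, whatever it adds to the barrier is added permanently by the end of the next phase, up to a constant.

**Theorem 4** *The calls to Center take $O(m\log h)$ steps in total.*

Proof: Let $c^k$, $t_k$, $N_k$, $B_k$ be the values at the start of phase $k$, with the final values used beyond the last phase. Let $d$ be the vector of phase $k$, and let $d^x$ be as in (5). We claim that

$$c^k+d^x\le(1+1/m)\,c^{k+2}.$$

On $B_k$ this holds because $2h^6\le h^7/m$. On $B_{k+2}\setminus B_k$ it holds because $d_i^x\le h^5$. On $N_{k+2}$ we have either $w_i=0$ or $w_i\le h^5t_{k+2}\le t_k/h$, so $d_i^x\le1/m$.

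It follows that $\Phi(c^k+d)\le\Phi(c^{k+2})+1$. Also $c^{k+1}\le c^{k+2}$, and the phase starts with $F(y)\ge\Phi(c^k)-1$. By Lemma 5 it takes $O(1+\Phi(c^{k+2})-\Phi(c^k))$ steps.

The vectors $c^k$ increase and lie between $\mathbf 1$ and $(1+h^7)\mathbf 1$. The differences therefore sum to at most $2m\ln(1+h^7)$. Finally, the first call takes $O(m\log h)$ steps, since Lemma 3(i) gives $\Phi(\mathbf 1)\le m\ln h$. □

It remains to implement the steps. We use the delayed matrix updates of Karmarkar [9] and Vaidya [15], on a dyadic schedule as in [10].

**Theorem 5** *The second version of step IA can be carried out deterministically in $O(m^2n\log h)$ operations.*

Proof: Given $Y=(A^T\mathrm{diag}(q)^2A)^{-1}$, projection onto $W$ with weights $q_i^2$ costs $O(mn)$. Two such projections give $g$ for $W+\mathbb Rd$ and decide whether $d\in W$. So it suffices to maintain $p$, $q$ and $Y$ at an average cost of $O(mn)$ per step.

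List all iterates in order, and after each call in (a) retrace its iterates backwards. This gives a sequence $y^0=\mathbf 1,y^1,\dots,y^K$ with $K=O(m\log h)$ and $\|\ln y^{k+1}-\ln y^k\|_2\le0.06$. Let $p_i^k$ be the least integer power of $1+\eta$ that is at least $1/y_i^k$. Then $\|\ln p^{k+1}-\ln p^k\|_2\le1$. Updating $p$ by repeated multiplication or division takes $O(m+\sqrt m/\eta)=O(m)$ operations.

Start with $q=\mathbf 1$, and let $\delta_j=1/(20(j+1)^2)$ for $j\ge0$. At time $k\ge1$, for each $j$ such that $2^j$ divides $k$, reset $q_i=p_i^k$ wherever $p_i^k$ and $p_i^{k-2^j}$ differ by a factor greater than $1+\delta_j$. The time since the last reset of $q_i$ splits into dyadic intervals, at most two of each length, none of which caused a reset. Thus $|\ln(q_i/p_i^k)|\le2\sum_j\delta_j<1/6$, and (1) holds.

Over $2^j$ steps, $\ln p$ moves by at most $2^j$ in Euclidean norm. A check at level $j$ therefore resets $O(4^j(j+1)^4)$ entries. Changing $\ell\le n$ entries of $q$ costs $O(n^2\ell^{0.4})$ by the Woodbury formula and fast multiplication. For $\ell>n$ we recompute $Y$ in $O(mn^{1.4})$ operations. Both costs are $O(mn\ell^{0.4})$, so the total is

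$$O\Big(\sum_{j\ge0}\frac K{2^j}\,mn\,2^{0.8j}(j+1)^{1.6}\Big)=O(Kmn).$$

Initialization and the updates of $H$ and $r$ add $O(m^2n)$ operations. □

### 5.3 Estimates from a Few Linear Programs

When $\log\kappa$ is very large, it is better to search for all the $w_i$ simultaneously. For thresholds $\theta>0$, consider the following relative of the program of Freund, Roundy and Todd [4]:

$$\max\Big\{\sum_iz_i/\theta_i\ \Big|\ Ax+z\le b,\ 0\le z\le\theta\Big\}.$$

An optimal $x$ maximizes $\chi(x)=\sum_i\min\{s_i(x)/\theta_i,1\}$ over $G$. Say that $i$ *passes* if $s_i(x)\ge\theta_i$, in which case $w_i\ge\theta_i$.

If $i$ fails, move a small fraction $\epsilon$ of the way from $x$ to a maximizer of $s_i$. The new value is at least $(1-\epsilon)\chi(x)+\epsilon w_i/\theta_i$. Optimality gives $w_i\le\chi(x)\theta_i\le m\theta_i$. One linear program thus tests every index, each at its own threshold. An index that needs no test is given $\theta_i=1$.

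**Step IA, third version:**

1. Find a point of $G$, with slack vector $s^0$. Sort the distinct positive numbers $s_j^0/h^2$, and add $0$ and $\infty$ at the ends, regarded as passing and failing respectively.
2. By simultaneous bisection find, for each $i$, neighbors $\tau_i<\tau_i'$ in this list such that $i$ passed at $\tau_i$ and failed at $\tau_i'$.
3. Let $\gamma_k=2^{2^k}$, and let $K$ be least with $\gamma_K\ge h^3$. For $k=K-1,\dots,0$, test each $i$ with $\tau_i>0$ at $\gamma_k\tau_i$, and multiply $\tau_i$ by $\gamma_k$ if it passes.

**Theorem 6** *This version computes a $2m$-estimate with $O(\log(m+\log\kappa))$ linear programs and $O(mn)$ further operations for each.*

Proof: After step 2 we have $\tau_i\le w_i\le m\tau_i'$. If $w_i>0$, Lemma 4 gives a $j$ with $0<s_j^0/h\le w_i\le hs_j^0$. Then $\tau_i'>s_j^0/h^2$, so $\tau_i\ge s_j^0/h^2\ge w_i/h^3$. In step 3, either outcome of a test turns $\tau_i\le w_i\le m\gamma_{k+1}\tau_i$ into the same statement with $\gamma_k$. The two searches take $O(\log m)$ and $O(\log\log h)$ rounds. □

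### 5.4 Constructing a Bounding Ellipsoid

Let $\tau$ be an $R$-estimate with support $B$. On the affine space $\{x\mid s_i(x)=0\text{ for }i\notin B\}$, which contains $G$, use the coordinates

$$z_j=m\,s_j(x)/\tau_j,\qquad j\in B.\tag{7}$$

This map is injective because $A$ has rank $n$. Its image $V$ and its inverse are found in $O(mn^2)$ operations. If $V$ is a point, so is $G$, and we stop.

Otherwise $G$ corresponds to $P=V\cap\mathbb R_+^B$, on which $\|z\|_\infty\le mR$. The point corresponding to $s^*$ has all coordinates at least $1$, so $P$ satisfies the hypotheses of Lemma 1.

**Step IB:**

1. Apply Lemma 1 to $\varphi(z)=-\sum_{j\in B}\ln z_j$ with $\epsilon=1/(2m)$. Compare values through the products $\prod_jz_j$.
2. Let $x^c\in G$ correspond to the output, and replace $\tau$ by $s(x^c)$.

**Theorem 7** *Step IB turns an $R$-estimate into an $8m$-estimate in $O(M\log(mR))$ operations.*

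Proof: The output $z$ satisfies $\varphi(z)\le\varphi_{min}-m\ln(1-\epsilon)\le\varphi_{min}+1$. Let $z'\in P$ have $z_j'>0$. Since $(1-1/m)^{m-1}\ge1/e$,

$$\varphi(z)-1\le\varphi\big((1-1/m)z+z'/m\big)\le\varphi(z)+1-\ln\frac{z_j'}{mz_j}.$$

Hence $z_j'\le e^2mz_j\le8mz_j$. The running time is that of Lemma 1. □

With the new $\tau$, the ellipsoid $\sum_{j\in B}(s_j(x)/\tau_j-1)^2\le1$ in the affine hull of $G$ lies inside $G$. Its enlargement by the factor $8m^{3/2}$ about $x^c$ contains $G$.

### 5.5 The Cutting Plane Method

**Step II:** Form the coordinates (7) from the $8m$-estimate, and apply Lemma 1 to $f$ with $\epsilon=\nu$.

Proof of Theorem 1: In step II we have $\|z\|_\infty\le8m^2$ on $P$. Lemma 1 gives a $\nu$-accurate point with $O(n\log(m/\nu))$ oracle calls and $O(M\log(m/\nu))$ operations. Step I never queries $f$.

Part (a) now follows from Theorems 2 and 7, and part (b) from Theorems 3, 5 and 7. Part (c) follows from Theorem 6, with step IB omitted. □

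We do not analyze the precision needed by the two fast cutting plane methods. Outside them, versions (a) and (b) produce only numbers of polynomial size on rational data.

In Section 5.1 we keep each basis in reduced echelon form, which depends only on $A$ and two index sets. In Section 5.2 the entries of $p$ and $q$ are powers of $1+\eta$ with polynomially bounded exponents, and $d$ comes from basic solutions and powers of $h$. A full step depends only on $A,p,q,d$. A shortened step also depends on the sum of the earlier changes of $\lambda$ in the same call. Every iterate is thus a sum of polynomially many vectors of polynomial size.

Consequently, for combinatorial $A$, using the finite precision ellipsoid method [6] in Lemma 1 makes both versions strongly polynomial in the full sense of [5], with a larger polynomial running time.

## 6 Multi-Resource Allocation with Linking Constraints

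Consider the allocation problem of [5], with amounts $x_i^j\ge0$ of resource $j$ for agent $i$, and totals $\lambda^j$ that create externalities. Let $n$ count all the variables. We maximize a continuous concave utility subject to

$$\sum_ix_i^j\le\lambda^j\le b_j,\qquad\sum_{i\in S}x_i^j\le\phi_j(S)\quad(S\in\mathcal H_j),$$

where any two sets in $\mathcal H_j$ are nested or disjoint. Friedman obtains $O(n^4\log(n/\nu))$ operations by solving the linear programs greedily.

Now add $\ell\le n$ constraints linking different resources, such as budgets. They may have arbitrary right-hand sides and integer coefficients of absolute value at most $U\ge1$. We assume that the problem remains feasible. The greedy algorithm no longer applies in general.

The original matrix is totally unimodular, since it arises from incidence matrices of laminar families by adding signed unit rows and columns. Expanding a determinant along the linking rows shows that we may take $\kappa=(nU)^\ell$. As $m=O(n)$, Theorem 1(b) gives a $\nu$-accurate allocation, with high probability, using $O(n\log(n/\nu))$ oracle calls and

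$$O\big(n^3((\ell+1)\log(nU)+\log(1/\nu))\big)$$

operations. For $\ell=0$, cubic time can also be had from the greedy algorithm and [8]. Our bound shows that a fixed number of linking constraints with polynomially bounded coefficients costs only a constant factor more.

## 7 Conclusions

For explicit combinatorial constraints, the shape of the feasible region can be recovered from any one of its points at roughly the cost of a cutting plane method. When $m=O(n)$ and $\kappa$ is polynomially bounded, the whole convex program takes $O(n^3\log(n/\nu))$ operations with high probability, even with no starting point. This matches the bound of [8] for a region that is already well rounded.

Two questions remain open. One is whether about $mn^2$ operations suffice for every $m$ without a starting point. The other is whether the number of linear programs in Theorem 1(c) can be made polylogarithmic in $m$ with no dependence on $\kappa$.
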